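\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\wall}{\vec{w}}
\newcommand{\wI}[1]{w^{(#1)}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exponentially distant limits of gradient flow]{Exponentially distant limits of gradient flow for learning strided linear convolutional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient flow for learning a linear convolutional network with the square loss converges to a critical point whenever the inputs span the input space. We show that this theorem has no polynomial quantitative version. Our example has two layers, the first of stride $\Theta(n)$ and width $\Theta(n^2)$ and the second of width $n+1$. For whitened inputs and explicit labels of norm one, \emph{every} critical point that represents a nonzero function has norm exponential in $n$. For almost every initialization in a fixed ball, the flow therefore needs exponential time to approach its limit. Gradient descent with a constant step size fails to converge from almost every initialization, unless the step size is exponentially small. For a related network of depth four and suitable labels, the randomly initialized flow reaches exponentially large filters with high probability, although a global minimizer has filters of norm at most one.
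\end{abstract}

\maketitle

\section{Introduction}

Neural networks are trained by running gradient methods on a non-convex empirical risk. A common strategy for proving convergence is to treat gradient flow first, and then to transfer the result to gradient descent with sufficiently small step sizes. What such a transfer is worth depends on how far the flow travels, because the curvature of the risk grows with the weights.

For linear \emph{fully connected} networks this strategy succeeds. Gradient flow converges to a critical point \cite{BRTW}, and so does gradient descent under an explicit condition on the step sizes \cite[Theorem 2.4]{NRT}. For two layers, whitened inputs, and labels and initialization of norm at most one, this condition allows a step size that is an absolute constant. Exponential lower bounds on the training time are known, but they are exponential in the depth \cite{HXP,Shamir}.

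For linear \emph{convolutional} networks (LCNs), the function spaces and critical points were studied in \cite{Geo,KMST}, and the geometry of the flow in \cite{AKR}. Diederen, Rauhut and Terstiege \cite{DRT} proved that gradient flow converges to a critical point if the inputs span the input space. By a theorem of Josz \cite[Theorem 1]{Josz}, gradient descent then converges as well, for step sizes below an unspecified threshold. The central step in \cite{DRT} bounds the individual filters in terms of the end-to-end filter, with a constant that grows faster than exponentially in the filter width. It is classical that the factors of a polynomial can be exponentially larger than the polynomial \cite{Boyd,Mahler}. This does not tell us where the flow goes, however. The flow need not find a prescribed factorization, or even a global minimizer, and it might always stop at some critical point of moderate size.

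In this article we show that there may be no such point apart from those representing the zero function, already for two layers and perfectly conditioned data. As a consequence, the theorem of \cite{DRT} cannot be supplemented by a polynomial bound on the filters, on the time of convergence, or on the inverse of the admissible step size. We also show that the flow can choose an exponentially large limit when a small global minimizer is available.

\subsection{Linear convolutional networks}

We use the notation of \cite{DRT,Geo}. A convolution with filter $w\in\R^k$ of width $k$ and with stride $s$ maps a vector $x$ to the vector with entries $\sum_{j=1}^k w_jx_{(i-1)s+j}$. An LCN of depth $N$ is a composition of $N$ convolutions with filters $\wI{i}\in\R^{k_i}$ and strides $s_i$, where $i\in[N]=\{1,\dots,N\}$. We write $\wall=(\wI1,\dots,\wI N)$ and identify a filter $w$ with the polynomial $w(z)=\sum_j w_{j+1}z^j$. The network is itself a convolution, and its \emph{final filter} is
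\begin{equation}\label{eq:pi}
\pi(\wall)(z)=\prod_{i=1}^N \wI{i}\big(z^{s_1\cdots s_{i-1}}\big),
\end{equation}
see \cite{Geo} or \cite[Proposition 2.1]{DRT}. All our networks have a scalar output, so the input dimension $d_0$ equals the width of the final filter. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of the coefficients of a polynomial. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and the operator norm.

\subsection{Learning via gradient flow and gradient descent}

For inputs $X=(x_1,\dots,x_m)\in\R^{d_0\times m}$ and labels $Y=(y_1,\dots,y_m)\in\R^{1\times m}$, the empirical risk for the square loss is
\[
\Loss(\wall)=\sum_{j=1}^m\big(\langle\pi(\wall),x_j\rangle-y_j\big)^2 .
\]
We consider the gradient flow
\begin{equation}\label{eq:flow}
\frac{d\wall(t)}{dt}=-\nabla\Loss(\wall(t)),\qquad \wall(0)=\wall_0,
\end{equation}
and gradient descent $\wall_{j+1}=\wall_j-\eta\nabla\Loss(\wall_j)$ with constant step size $\eta>0$. Two known facts will be used throughout. If $XX^\top$ is invertible, then the solution of \eqref{eq:flow} exists for all $t\ge0$ and converges to a critical point $\wall_\infty$ \cite[Theorem 3.8]{DRT}. Moreover, the differences $\|\wI i(t)\|^2-\|\wI j(t)\|^2$ do not depend on $t$, see \cite[Proposition 5.13]{Geo} and \cite[Lemma 3.3]{DRT}.

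\subsection{Main results}

For an integer $D$ and $s=D+1$, our labels are produced by the unit vector
\begin{equation}\label{eq:target}
v^*(z)=\frac{2+z}{\sqrt{5D}}\sum_{j=0}^{D-1}z^{j(s+1)} .
\end{equation}
This is the final filter of a very simple network, namely the filter $(2,1)$ with stride $s+1$, followed by a normalized sum. The network to be trained has stride $s$ instead. We first state a special case of our result. No attempt has been made to optimize constants.

\begin{theorem}\label{th:intro}
Let $n\ge1$, $D=1600n$ and $s=D+1$. Consider two layers with $k_1=(D-n)s$, $s_1=s$ and $k_2=n+1$. Let $XX^\top=I$ and $Y=(v^*)^\top X$, and put $R=2^n/400$.
\begin{enumerate}
\item Every critical point of $\Loss$ with $\pi(\wall)\neq0$ satisfies $\|\wI1\|\,\|\wI2\|>R$.
\item For almost every $\wall_0$, the gradient flow converges to such a point, and
\[
\|\pi(\wall(t))-\pi(\wall_\infty)\|\ge\frac1{4800}\qquad\text{as long as}\quad \|\wall_0\|^2+t\,\Loss(\wall_0)\le R .
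\]
\item For each $\eta\ge 800\cdot2^{-n}$, gradient descent fails to converge for almost every $\wall_0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:main} allows further layers of stride one, any ratio $D/n\ge100$, and all data in a neighborhood of inverse polynomial radius. For $n\ge3$ and large $D/n$, the logarithm of its lower bound has order $n\log(D/n)$, and Proposition~\ref{prop:upper} shows that this order is optimal for these architectures. Note that part (2) concerns the distance to the limit. The gradient itself becomes small much earlier, since $\int_0^\infty\|\nabla\Loss(\wall(t))\|^2dt\le\Loss(\wall_0)$.

Our second result, Theorem~\ref{th:small}, shows that the growth need not be imposed by the minimization problem. It concerns a strided network of depth four, whitened inputs and, for instance, Gaussian initialization at any fixed scale. We find labels of norm one, depending on the law of the initialization, for which a global minimizer has filters of norm at most one, while the limit of the flow is exponentially large with high probability.

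The main difficulty is to control all critical points without being able to compute them. We do this with a single test direction, which moves the roots of the filters along the M\"obius vector field $1-z^2$. The derivative of the risk in this direction equals a nonnegative main term minus a boundary term. The boundary term is small for \emph{every} filter, by a triangle inequality for angles between subspaces. At a critical point the main term must then be small too, and this forces the convolution with the second filter to have many exponentially small singular values.

\subsection{Structure of the paper}

Section~\ref{sec:poly} proves the required statements about multiples of a polynomial. Section~\ref{sec:flow} applies them to critical points, gradient flow and gradient descent. The appendix contains the proof of a standard lemma on unstable fixed points.

\section{Convolutions and multiples of a polynomial}\label{sec:poly}

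From now on we fix integers $n\ge1$ and $D\ge100n$, and we set
\[
r=D-n,\qquad \kappa=D/n .
\]

\subsection{Construction of projections from filters}

We work in the space of real Laurent polynomials, in which the monomials are declared orthonormal. A Laurent polynomial also denotes the operator of multiplication by it. Let $\Pol_j$ be the subspace of polynomials of degree less than $j$. For $0\ne q\in\Pol_{n+1}$ we define
\[
T_q:\Pol_r\to\Pol_D,\quad p\mapsto qp,\qquad\text{and}\qquad W_j=q\,\Pol_j .
\]
Let $P=P_q$ be the orthogonal projection onto the range $W_r$ of $T_q$. Let $Q=Q_q$ be the orthogonal projection onto the orthogonal complement of $W_r$ in $\Pol_D$. The ranks of $P$ and $Q$ are $r$ and $n$, and both depend continuously on $q$. These projections will appear when the first layer is eliminated by least squares, as in the method of variable projection \cite{GP}. The quantity
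\[
\psi(q)=\|(1-z^2)Q\|_F^2
\]
is small if the range of $Q$, viewed on the unit circle, is concentrated near $z=\pm1$.

The test direction is given by the operators
\[
K_j=(1-z^2)\frac{d}{dz}+jz,\qquad K_jz^i=iz^{i-1}+(j-i)z^{i+1}.
\]
The operator $K_j$ maps $\Pol_{j+1}$ into itself, and
\begin{equation}\label{eq:leibniz}
K_{i+j}(fg)=(K_if)g+f(K_jg).
\end{equation}
M\"obius symmetries are a known source of identities for Toeplitz determinants, see e.g.\ \cite{AvM}. We abbreviate $K=K_{D-1}$ and $C=z+z^{-1}$. Evaluation on monomials gives
\begin{equation}\label{eq:comm}
K+K^\top=DC,\qquad KC-CK=2-z^2-z^{-2}=:\Lambda .
\end{equation}
The matrix of $K$ on $\Pol_D$ has nonnegative entries, column sums $D-1$ and row sums at most $D+1$. Hence its operator norm is at most $D$. We set
\[
G(q)=\tr(PCQKP).
\]

The columns of a matrix with $j$ rows will be regarded as elements of $\Pol_j$. For $0\le\beta<1$, let $B_\beta\in\R^{D\times(D+1)}$ have entries $1$ on the diagonal, $\beta$ on the superdiagonal and $0$ elsewhere. Then $B_\beta B_\beta^\top$ is the compression of $1+\beta^2+\beta C$ to $\Pol_D$. Consequently, the $D$ singular values of $B_\beta$ lie in $[1-\beta,1+\beta]$. Since $PQ=0$, we also have
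\begin{equation}\label{eq:BG}
\langle QB_\beta,KPB_\beta\rangle_F=\tr(PB_\beta B_\beta^\top QKP)=\beta\,G(q).
\end{equation}

\subsection{The derivative in the test direction}

The $j$-dimensional spaces $W_j$ and $zW_j$ both contain $zW_{j-1}$. So at most one of their principal angles is nonzero. We call the largest angle $\theta_j\in[0,\pi/2]$ and put $a_j=\cos\theta_j$. The numbers $a_j$ are the moduli of the Verblunsky coefficients of the weight $|q|^2$ on the unit circle, see \cite{Simon}. The next lemma bounds them independently of $q$.

\begin{lemma}\label{lem:angle}
For every $0\neq q\in\Pol_{n+1}$ and $j\ge1$ we have $a_j\le\dfrac{\pi n}{2(j+n)}$.
\end{lemma}

\begin{proof}
By a theorem of Qiu, Zhang and Li \cite{QZL}, every symmetric gauge function of the principal angles defines a metric on the $j$-dimensional subspaces of a Euclidean space. In particular, the sum of the principal angles is a metric. Consider the chain
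\[
W_j,\ zW_j,\ \dots,\ z^{j+n}W_j .
\]
Consecutive members have distance $\theta_j$, because multiplication by $z$ is an isometry. The first and the last member are orthogonal, because $W_j\subset\Pol_{j+n}$. So their distance is $j\pi/2$, and the triangle inequality gives $(j+n)\theta_j\ge j\pi/2$. It follows that $a_j\le\pi/2-\theta_j\le\pi n/(2(j+n))$.
\end{proof}

\begin{proposition}\label{prop:G}
For every $0\ne q\in\Pol_{n+1}$ we have $2G(q)\ge\psi(q)-10n/\kappa$.
\end{proposition}

\begin{proof}
Since $K$ preserves $\Pol_D$, we have $QKP=(I-P)KP$, and therefore $G(q)=\tr(PCKP)-\tr(PCPKP)$. Adding the transposes and using \eqref{eq:comm}, we obtain
\begin{align*}
2\tr(PCKP)&=\tr\big(P(CK+K^\top C)P\big)=D\tr(PC^2P)-\tr(P\Lambda P),\\
2\tr(PCPKP)&=\tr\big(PCP(K+K^\top)P\big)=D\tr(PCPCP).
\end{align*}
The diagonal entries of $\Lambda=(1-z^2)^\top(1-z^2)$ equal $2$, so $\tr(P\Lambda P)=2D-\psi(q)$. This yields the identity
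\begin{equation}\label{eq:identity}
2G(q)=\psi(q)-D\big(2-\|(I-P)CP\|_F^2\big).
\end{equation}

It remains to estimate the last term. Choose unit vectors $u_j,u_j^*\in W_j$ with $u_j\perp W_{j-1}$ and $u_j^*\perp zW_{j-1}$. Then
\[
|\langle zu_j,u_j^*\rangle|=a_j,\qquad |\langle u_j,u_j^*\rangle|=a_{j-1}\qquad(j\ge2).
\]
The first equality holds because $u_j^*$ and $zu_j$ span the orthogonal complements of $zW_{j-1}$ in $W_j$ and $zW_j$. The second holds because $u_j$ and $u_j^*$ are normals of the hyperplanes $W_{j-1}$ and $zW_{j-1}$ in $W_j$.

The operator $(I-P)zP$ vanishes on $W_{r-1}$. It maps $u_r$ to a vector in $W_{r+1}$ that is orthogonal to $W_r$. As $Pzu_r=\pm a_ru_r^*$, this vector is $\pm(1-a_r^2)^{1/2}u_{r+1}$. In the same way, $(I-P)z^{-1}P$ vanishes on $zW_{r-1}$ and maps $u_r^*$ to $\pm(1-a_r^2)^{1/2}z^{-1}u^*_{r+1}$. Thus $(I-P)CP$ is the sum of two operators of rank at most one, each with squared norm $1-a_r^2$. Their inner product has modulus
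\[
(1-a_r^2)\,|\langle u_r,u_r^*\rangle|\,|\langle u_{r+1},z^{-1}u_{r+1}^*\rangle|=(1-a_r^2)\,a_{r-1}a_{r+1}.
\]
By Lemma~\ref{lem:angle} and $D\ge100$,
\[
2-\|(I-P)CP\|_F^2\le 2a_r^2+2a_{r-1}a_{r+1}\le\frac{\pi^2n^2}{D^2-1}\le\frac{10n^2}{D^2}.
\]
We insert this into \eqref{eq:identity} and note that $n^2/D=n/\kappa$.
\end{proof}

\subsection{Small singular values of convolutions}

We now show that $T_q$ is badly conditioned if $\psi(q)$ is small. In this subsection all spaces are complexified, which changes neither $\psi(q)$ nor the singular values of $T_q$. The first step is a pointwise bound.

\begin{lemma}\label{lem:pointwise}
For every real $0\neq q\in\Pol_{n+1}$ and every $\zeta\in\C$,
\[
|q(\zeta)q(-\zeta)|\le\|q\|^2\Big(|1-\zeta^2|+\sqrt{\psi(q)/n}\Big)^n .
\]
\end{lemma}

\begin{proof}
By continuity and homogeneity we may assume that $q$ is monic of degree $n$. Let $Q'$ project onto the orthogonal complement of $W_{r-2}$ in $\Pol_{D-2}$. We regard $F=Q(z^2-\zeta^2)Q'$ as a map between the $n$-dimensional ranges of $Q'$ and $Q$, and compute $|\det F|$ with respect to orthonormal bases. Since $\|Q(z^2-1)\|_F^2=\|(z^{-2}-1)Q\|_F^2=\psi(q)$, we have
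\[
\|F\|_F\le\sqrt{\psi(q)}+|1-\zeta^2|\sqrt n .
\]
The inequality of arithmetic and geometric means gives $|\det F|\le(\|F\|_F/\sqrt n)^n$. Hence it suffices to prove $|\det F|\ge|q(\zeta)q(-\zeta)|/\|q\|^2$.

Multiplication by $z^2-\zeta^2$ maps $W_{r-2}$ into $W_r$. In the bases $(Q'z^j)_{0\le j<n}$ and $(Qz^j)_{0\le j<n}$, the map $F$ therefore has the matrix of multiplication by $z^2-\zeta^2$ on $\C[z]/(q)$. The determinant of this matrix is $\prod_i(z_i^2-\zeta^2)$, where the $z_i$ are the roots of $q$. Its modulus is $|q(\zeta)q(-\zeta)|$.

Let $\Delta_j$ be the volume spanned by $q,zq,\dots,z^{j-1}q$. Together with $1,\dots,z^{n-1}$, these vectors form a unitriangular basis of $\Pol_{j+n}$. So the two bases above span the volumes $1/\Delta_{r-2}$ and $1/\Delta_r$, and
\[
|\det F|=|q(\zeta)q(-\zeta)|\,\Delta_{r-2}/\Delta_r .
\]
The claim follows from $\Delta_r\le\|q\|^2\Delta_{r-2}$.
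\end{proof}

\begin{proposition}\label{prop:sing}
Suppose that $\psi(q)\le25n/\kappa$, and put $\tau=(100/\kappa)^{n/4}\|q\|$. Then at least $n/2$ singular values of $T_q$ are at most $\tau$. In particular, there is an orthogonal projection $S$ onto a real subspace of $W_r$ of dimension at least $n/2$ with $\|ST_q\|_{\rm op}\le\tau$.
\end{proposition}

\begin{proof}
Define the integer $\ell\ge1$ by $\ell+n=\lfloor(r-n+1)/2\rfloor$, so that $\ell+n\ge0.49D$. To a complex polynomial $\varphi$ of degree less than $n$ we assign
\[
f_\varphi(z)=z^{\ell+n-1}\Big(\frac{z+z^{-1}}2\Big)^{\ell}\varphi\Big(\frac{z-z^{-1}}{2i}\Big).
\]
The $f_\varphi$ form an $n$-dimensional space of polynomials of degree at most $r-n-1$. Parseval's identity and the substitution $t=\sin\theta$ for $z=e^{i\theta}$ show that $\|f_\varphi\|=\|\varphi\|_*$, where
\[
\|\varphi\|_*^2=\frac1\pi\int_{-1}^1|\varphi(t)|^2(1-t^2)^{\ell-1/2}\,dt .
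\]
The orthonormal polynomials for this weight are the Gegenbauer polynomials. They satisfy $t\varphi_k=b_{k+1}\varphi_{k+1}+b_k\varphi_{k-1}$ with $b_0=0$ and
\[
b_k^2=\frac{k(k+2\ell-1)}{4(k+\ell)(k+\ell-1)}\le\frac{k}{2(k+\ell)}\qquad(k\ge1),
\]
see \cite[Section 4.7]{Szego}. On polynomials of degree less than $k$, multiplication by $t$ therefore has norm at most $\sqrt{2k/(k+\ell)}$. For $1\le j\le n$ we apply this with $k=n,\dots,n+j-1$. The mean of these values of $k$ is at most $3n/2$, so
\[
\|t^j\varphi\|_*\le\Big(\frac{3n}{n+\ell}\Big)^{j/2}\|\varphi\|_*\le\Big(\frac{5}{2\sqrt\kappa}\Big)^j\|\varphi\|_* .
\]
On the unit circle $|1-z^2|=2|t|$. Lemma~\ref{lem:pointwise} and the binomial theorem now give
\begin{equation}\label{eq:twice}
\|q(z)q(-z)f_\varphi\|\le\|q\|^2\Big\|\Big(2|t|+\frac5{\sqrt\kappa}\Big)^n\varphi\Big\|_*\le\|q\|^2\Big(\frac{10}{\sqrt\kappa}\Big)^n\|\varphi\|_*=\tau^2\|f_\varphi\| .
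\end{equation}

Assume that only $j<n/2$ singular values of $T_q$ are at most $\tau$. Then $\|qf\|>\tau\|f\|$ for all nonzero $f$ in a subspace $U\subset\Pol_r$ of codimension $j$. The substitution $z\mapsto-z$ gives a subspace $U'$ with the same property for $q(-z)$. The requirements $f_\varphi\in U'$ and $q(-z)f_\varphi\in U$ impose at most $2j<n$ linear conditions. Hence some $\varphi\ne0$ satisfies both, in contradiction to \eqref{eq:twice}. Finally, we let $S$ project onto the span of the real left singular vectors with singular value at most $\tau$.
\end{proof}

\section{Gradient flows with distant limits}\label{sec:flow}

We write $\Sigma=XX^\top$ and $b=XY^\top$, so that
\[
\Loss(\wall)=\langle\Sigma v,v\rangle-2\langle b,v\rangle+\|Y\|^2\qquad\text{with }v=\pi(\wall).
\]

\subsection{Avoidance of the zero function}

We need the principle that unstable fixed points attract only a null set, see \cite{Lee} for saddle points and \cite{AZS} for large step sizes. A proof of the following version is given in the appendix.

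\begin{lemma}\label{lem:unstable}
Let $\Phi:\R^k\to\R^k$ be continuously differentiable, with derivative $\Phi'$ invertible almost everywhere. Let $Z$ be the set of fixed points at which $\Phi'$ is symmetric and has an eigenvalue of modulus greater than one. Then the points whose iterates converge to an element of $Z$ form a null set.
\end{lemma}

For generic data and strides larger than one, it is shown in \cite{AKR} that the flow avoids the zero function. We need a criterion that can be checked for specific data.

\begin{lemma}\label{lem:zero}
Let $N\ge2$ and let $\Sigma$ be invertible. Assume that
\begin{equation}\label{eq:star}
\text{for all nonzero }\wI2,\dots,\wI N\text{ there is }\wI1\text{ with }\langle b,\pi(\wall)\rangle\ne0 .
\end{equation}
\begin{enumerate}
\item At a critical point with $\pi(\wall)=0$ we have $\wI j=0$ for some $j\ge2$. If there is only one such $j$, then $\nabla^2\Loss(\wall)$ has a negative eigenvalue.
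\item For almost every $\wall_0$, we have $\pi(\wall_\infty)\ne0$ and $\nabla^2\Loss(\wall_\infty)$ is positive semidefinite.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi(\wall)=0$, the derivative of $\Loss$ in a direction $u$ of the first filter equals $-2\langle b,\pi(u,\wI2,\dots,\wI N)\rangle$. At a critical point, \eqref{eq:star} thus forces $\wI j=0$ for some $j\ge2$. The diagonal block of the Hessian that belongs to the first filter is then zero. The mixed derivative in directions $u$ and $u'\neq0$ of the first and the $j$th filter is $-2\langle b,\pi(u,\dots,u',\dots)\rangle$. If $j$ is unique, \eqref{eq:star} makes this nonzero for some $u$, and the Hessian is not positive semidefinite.

For (2) we apply Lemma~\ref{lem:unstable} to the time-one map of the flow. Its derivative is invertible everywhere and equals $\exp(-\nabla^2\Loss)$ at critical points. Hence the Hessian at $\wall_\infty$ is positive semidefinite for almost every $\wall_0$. If in addition $\pi(\wall_\infty)=0$, then two filters of $\wall_\infty$ vanish by (1). These two filters had equal norms at time zero, which holds only for a null set of initializations.
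\end{proof}

\subsection{The size of all nonzero critical points}

In this subsection we consider architectures of depth $N\ge2$ with
\begin{equation}\label{eq:arch}
s_1=s=D+1,\qquad k_1=rs,\qquad s_2=\dots=s_N=1,\qquad\sum_{i=2}^N(k_i-1)=n .
\end{equation}
The final filter has width $d_0=Ds$, as does the vector $v^*$ from \eqref{eq:target}. We define
\[
R_2=\frac1{10\sqrt\kappa}\Big(\frac{\kappa}{100}\Big)^{n/4},\qquad R_N=\frac1{10\sqrt\kappa}\Big(\frac{\kappa}{400}\Big)^{n/4}\quad\text{for }N\ge3 .
\]
Theorem~\ref{th:intro} is the case $N=2$, $\kappa=1600$, $\Sigma=I$, $b=v^*$ of the following result.

\begin{theorem}\label{th:main}
Consider an architecture \eqref{eq:arch} with $\kappa=D/n\ge100$, and data that satisfy
\begin{equation}\label{eq:data}
\|XX^\top-I\|_{\rm op}\le\varepsilon,\qquad\|XY^\top-v^*\|\le\varepsilon,\qquad\text{where }\varepsilon=\frac1{40\kappa^2D}.
\end{equation}
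\begin{enumerate}
\item Every critical point of $\Loss$ with $\pi(\wall)\ne0$ satisfies $\prod_{i=1}^N\|\wI i\|>R_N$.
\item For almost every $\wall_0$, the gradient flow converges to such a point, and
\[
\|\pi(\wall(t))-\pi(\wall_\infty)\|\ge\frac1{3\kappa}\qquad\text{as long as}\quad\|\wall_0\|^2+t\,\Loss(\wall_0)\le R_N^{2/N}.
\]
\item If $N=2$ and $\eta\ge2/R_2$, then gradient descent with step size $\eta$ fails to converge for almost every $\wall_0$.
\end{enumerate}
\end{theorem}

For the proof we arrange a filter $f$ of width $js$ in a matrix $[f]\in\R^{j\times s}$, filling it row by row. With $q=\wI2\cdots\wI N\in\Pol_{n+1}$, equations \eqref{eq:pi} and \eqref{eq:target} become
\[
[\pi(\wall)]=T_q[\wI1],\qquad B^*:=[v^*]=\frac2{\sqrt{5D}}B_{1/2}.
\]
The singular values of $B^*$ are at least $1/\sqrt{5D}$. Therefore
\begin{equation}\label{eq:sigma}
\|B-B^*\|_F\le3\varepsilon\quad\text{implies}\quad BB^\top\succeq\frac{0.44^2}{D}\,I .
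\end{equation}
We need two lemmas. The first describes the critical points.

\begin{lemma}\label{lem:crit}
Under the assumptions of Theorem~\ref{th:main}, let $\wall$ be a critical point with $v=\pi(\wall)\ne0$. Then $\psi(q)\le11n/\kappa$, and $[v]=P_qB$ for some $B$ with $\|B-B^*\|_F\le3\varepsilon$.
\end{lemma}

\begin{proof}
Varying the scale of one filter gives $\langle\Sigma v-b,v\rangle=0$. Hence $\|v\|\le(1+\varepsilon)/(1-\varepsilon)\le2$. We put $V=[v]$ and $B=[b-(\Sigma-I)v]$. Then $\|B-B^*\|_F\le3\varepsilon$ and $[\Sigma v-b]=V-B$. So $V-B$ is orthogonal to every directional derivative of the map $\wall\mapsto[\pi(\wall)]$ at $\wall$.

Variations of the first filter give $T_q^\top(V-B)=0$, that is, $V=PB$. Next we vary each column $p$ of $[\wI1]$ in the direction $K_{r-1}p$ and, at the same time, each $\wI i$ with $i\ge2$ in the direction $K_{k_i-1}\wI i$. By \eqref{eq:leibniz}, the derivative of $V$ is $KV$. Thus $\langle QB,KPB\rangle_F=0$. Since $\|B^*\|_F=1$ and $K$ has norm at most $D$ on $\Pol_D$, we obtain from \eqref{eq:BG} that
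\[
\frac2{5D}\,G(q)=\langle QB^*,KPB^*\rangle_F\le D\cdot3\varepsilon(2+3\varepsilon)\le7D\varepsilon .
\]
Hence $2G(q)\le35D^2\varepsilon\le n/\kappa$, and Proposition~\ref{prop:G} gives the bound on $\psi(q)$.
\end{proof}

The second lemma separates the critical points from all networks with moderate filters, even in function space.

\begin{lemma}\label{lem:gap}
Under the assumptions of Theorem~\ref{th:main}, let $\wall_c$ be a critical point with $\pi(\wall_c)\ne0$. If $\prod_i\|\wI i\|\le R_N$, then $\|\pi(\wall)-\pi(\wall_c)\|\ge1/(3\kappa)$.
\end{lemma}

\begin{proof}
Let $q_c,P_c,Q_c$ and $V_c=P_cB$ belong to $\wall_c$ as in Lemma~\ref{lem:crit}. Write $V=[\pi(\wall)]=T_qA$ with $A=[\wI1]$. The $1$-norm of polynomials is submultiplicative and $k_i\le2^{k_i-1}$, so $\|q\|\le2^{n/2}\prod_{i\ge2}\|\wI i\|$. For $N=2$ we simply have $q=\wI2$. In both cases
\[
\|q\|\,\|A\|_F\le R_2 .
\]
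If $q=0$, we replace $(q,A)$ by $(1,0)$, which does not change $V$. Let $Q=Q_q$, so that $QV=0$.

\textbf{Case 1:} $\psi(q)\le25n/\kappa$. Take $S$ from Proposition~\ref{prop:sing}. Then $Q+S$ is an orthogonal projection of rank at least $3n/2$, and
\[
\|(Q+S)V\|_F=\|ST_qA\|_F\le(100/\kappa)^{n/4}R_2=\frac{0.1}{\sqrt\kappa}.
\]
Since $Q_c$ has rank $n$, we have $\|(Q+S)P_c\|_F^2=\tr(Q+S)-\tr((Q+S)Q_c)\ge n/2$. By \eqref{eq:sigma},
\[
\|(Q+S)V_c\|_F\ge\frac{0.44}{\sqrt D}\sqrt{\frac n2}\ge\frac{0.3}{\sqrt\kappa}.
\]
Hence $\|V-V_c\|_F\ge0.2/\sqrt\kappa\ge1/(3\kappa)$.

\textbf{Case 2:} $\psi(q)>25n/\kappa$. From $Q=Q_cQ+P_cQ$ we get
\[
\sqrt{\psi(q)}\le\sqrt{\psi(q_c)}+2\|P_cQ\|_F .
\]
Together with Lemma~\ref{lem:crit} and \eqref{eq:sigma}, this yields
\[
\|V-V_c\|_F\ge\|QP_cB\|_F\ge\frac{0.44}{\sqrt D}\cdot\frac{5-\sqrt{11}}2\sqrt{\frac n\kappa}\ge\frac1{3\kappa}.\qedhere
\]
\end{proof}

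\begin{proof}[Proof of Theorem~\ref{th:main}]
If a critical point violated (1), then Lemma~\ref{lem:gap} with $\wall=\wall_c$ would give a contradiction.

By \eqref{eq:sigma} the matrix $[b]$ has rank $D$, so $T_q^\top[b]\ne0$ for all $q\ne0$. This is condition \eqref{eq:star}. By Lemma~\ref{lem:zero}, we have $\pi(\wall_\infty)\ne0$ for almost every $\wall_0$. The squared speed of the flow has integral at most $\Loss(\wall_0)$, so the Cauchy--Schwarz inequality gives $\|\wall(t)-\wall_0\|^2\le t\,\Loss(\wall_0)$. Consequently
\[
\prod_{i=1}^N\|\wI i(t)\|\le\Big(\frac{\|\wall(t)\|^2}N\Big)^{N/2}\le\big(\|\wall_0\|^2+t\,\Loss(\wall_0)\big)^{N/2},
\]
and (2) follows from Lemma~\ref{lem:gap}.

For (3), let $\Phi(\wall)=\wall-\eta\nabla\Loss(\wall)$. A limit of gradient descent is a critical point, and we claim that every critical point lies in the set $Z$ of Lemma~\ref{lem:unstable}. If $\pi(\wall)=0$, this follows from Lemma~\ref{lem:zero}(1), because $N=2$. Suppose that $\pi(\wall)\neq0$. The second derivative of $\Loss$ with respect to an entry of one filter is at least $2(1-\varepsilon)$ times the squared norm of the other filter. By (1), the Hessian thus has an eigenvalue greater than $R_2$, and $\Phi'(\wall)$ has an eigenvalue less than $-1$.

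It remains to check that the polynomial $\det\Phi'$ is not identically zero. Fix $q\ne0$. At the point $(0,tq)$, the first diagonal block of the Hessian is $t^2H$ with $H$ positive definite, the second one is zero, and the mixed block does not depend on $t$. So $\det\Phi'(0,tq)$ has the leading term $(-\eta t^2)^{k_1}\det H\ne0$, and Lemma~\ref{lem:unstable} applies.
\end{proof}

The proof of \cite[Lemma 3.5]{DRT} bounds the product of the filter norms by $(6Td_0)^{d_0}$, where $T=\max\{\|\pi(\wall)\|_1,1\}$. For our architectures, the classical factorization argument (compare \cite{Mahler}) gives a bound that matches Theorem~\ref{th:main} up to a constant factor in the exponent, when $n\ge3$ and $\kappa$ is large.

\begin{proposition}\label{prop:upper}
For an architecture \eqref{eq:arch}, every $\wall$ satisfies $\prod_i\|\wI i\|\le(4e\kappa)^n\|\pi(\wall)\|$. Under \eqref{eq:data}, this product is thus at most $2(4e\kappa)^n$ at every critical point.
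\end{proposition}

\begin{proof}
We may assume that all filters are nonzero. Write each $\wI i$, $i\ge2$, as a constant times factors of the form $1-\zeta z$ or $z-\zeta$ with $|\zeta|\le1$. Then $q=c\,q'q''$, where $q'$ consists of $j$ factors of the first form, $q''$ consists of $l$ factors of the second form, and $j+l\le n$. Submultiplicativity of the $1$-norm gives $\prod_{i\ge2}\|\wI i\|\le2^n|c|$.

Let $p\in\Pol_r$. The polynomial $pq''$ is obtained from $pq'q''$ by multiplying with the first $r+l$ terms of the power series $1/q'$ and truncating. The coefficients of this series are dominated by those of $(1-z)^{-j}$. Young's inequality therefore gives $\|pq''\|\le\binom{r+l+j-1}{j}\|pq'q''\|$. After reversing the order of the coefficients, the same argument gives $\|p\|\le\binom{r+l-1}{l}\|pq''\|$. The product of the two binomial coefficients is
\[
\binom{r+j+l-1}{j+l}\binom{j+l}{j}\le2^n\binom{D}{n}\le(2e\kappa)^n .
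\]
Applying this to the columns of $[\wI1]$, we find $|c|\,\|\wI1\|\le(2e\kappa)^n\|\pi(\wall)\|$. This proves the first claim. The second follows from the bound $\|v\|\le2$ in the proof of Lemma~\ref{lem:crit}.
\end{proof}

\subsection{Distant limits in the presence of a small minimizer}

So far, the global minimizers were as large as all other nonzero critical points. We now add two layers that let the flow choose between several targets. For an integer $J\ge3$ we consider depth four with
\begin{equation}\label{eq:arch4}
s_1=J^2(D+1),\quad k_1=rs_1,\quad k_2=n+1,\quad s_2=D,\quad k_3=s_3=k_4=J,\quad s_4=1 .
\end{equation}

\begin{theorem}\label{th:small}
Consider the architecture \eqref{eq:arch4} with $D\ge100n$, and let $XX^\top=I$. Let $\wall_0$ be random, with a law that has a density and is invariant under permutations of the entries within each filter. Then there are labels $Y$ with $\|Y\|=1$, depending on this law, with the following properties.
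\begin{enumerate}
\item $\Loss$ has a global minimizer with $\|\wI i\|\le1$ for all $i\in[4]$.
\item With probability at least $1-2/J$, the limit of the gradient flow satisfies
\[
\prod_{i=1}^4\|\wI i_\infty\|\ge\frac{R_2}J=\frac1{10J\sqrt\kappa}\Big(\frac\kappa{100}\Big)^{n/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The labels.} Write $q,g,h$ for the last three filters. Arrange the first filter in an $r\times s_1$ matrix as before, and split its columns into blocks $A_{ij}\in\R^{r\times(D+1)}$, $i,j\in[J]$. By \eqref{eq:pi}, the final filter consists of the blocks $g_{i'}h_{j'}T_qA_{ij}$ with $i,j,i',j'\in[J]$. For $0\le\beta\le0.1$, let $v_\beta$ have the block $B^{ij}$ in the position with $(i',j')=(i,j)$ and zeros elsewhere, where
\[
B^{ij}=c_\beta B_\beta\quad(i\ne j),\qquad B^{ii}=2c_\beta B_\beta\quad(i<J),\qquad B^{JJ}=2c_\beta(1+\beta)B_0 .
\]
The constant $c_\beta>0$ is determined by $\|v_\beta\|=1$. It is continuous in $\beta$, and $J^2+3J\le2J^2$ implies
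\begin{equation}\label{eq:c}
\frac1{(1+\beta)J\sqrt{2D}}\le c_\beta\le c_0 .
\end{equation}
The labels $Y=v_\beta^\top X$ have norm one and lead to the risk
\[
\Loss_\beta(\wall)=1+\sum_{i,j}\Big(\|g\|^2\|h\|^2\|T_qA_{ij}\|_F^2-2g_ih_j\langle T_qA_{ij},B^{ij}\rangle_F\Big).
\]
Condition \eqref{eq:star} holds because every $B^{ij}$ has rank $D$.

If one of $q,g,h$ vanishes, then $\Loss_\beta=1$. Otherwise we set
\[
\omega_{ij}=\frac{g_i^2h_j^2}{\|g\|^2\|h\|^2},\qquad f=\sum_i\omega_{ii}.
\]
Then $\sum_{i,j}\omega_{ij}=1$, and $\sum_i\sqrt{\omega_{ii}}\le1$ by the Cauchy--Schwarz inequality. The risk is a strictly convex quadratic function of the first filter. Its minimizer is characterized by
\begin{equation}\label{eq:ls}
T_qA_{ij}=\frac{g_ih_j}{\|g\|^2\|h\|^2}\,PB^{ij}\qquad(i,j\in[J]).
\end{equation}
We have $\|PB_\beta\|_F^2\le(1+\beta)^2r$ and $\|PB_0\|_F^2=r$. Therefore
\begin{equation}\label{eq:reduced}
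1-\min_{\wI1}\Loss_\beta=\sum_{i,j}\omega_{ij}\|PB^{ij}\|_F^2\le c_\beta^2(1+\beta)^2r\,(1+3f)\le4c_\beta^2(1+\beta)^2r .
\end{equation}
Equality holds throughout for $q=1$ and $g=h=e_J$. By \eqref{eq:ls}, the first filter then has norm at most $\|B^{JJ}\|_F\le1$. This proves (1) for every $\beta$.

\textbf{Step 2: A barrier.} Put $\mu=c_0^2r$, and suppose that $\Loss_\beta(\wall)<1-3.5\mu$. Since $(1+\beta)^2\le1.4$, inequality \eqref{eq:reduced} gives $f>1/2$. As $f\le\max_i\sqrt{\omega_{ii}}$, there is exactly one $i$ with $\sqrt{\omega_{ii}}>1/2$. We call it the \emph{type} of $\wall$. The type is locally constant on the open set $\{\Loss_\beta<1-3.5\mu\}$. Once a trajectory has entered this set, it stays there and keeps its type, also in the limit.

\textbf{Step 3: The symmetric case.} We claim that for $\beta=0$ almost every trajectory enters this set. By Lemma~\ref{lem:zero} we may assume that its limit has a nonzero final filter and a positive semidefinite Hessian. The limit satisfies \eqref{eq:ls}, and this equation defines the first filter as a smooth function of $(q,g,h)$. Substituting it into $\Loss_0$ gives $1-\mu(1+3f)$. Hence $f$ has zero gradient and a negative semidefinite Hessian at the limit.

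Since $f$ is invariant under scaling, we may take $\|g\|=\|h\|=1$. Suppose that $f=0$, and choose $i$ with $h_i\ne0$, so that $g_i=0$. Replacing $g_i$ by $t$ changes $f$ to $t^2h_i^2/(1+t^2)$, which has a positive second derivative at zero. So $f>0$. The vanishing of the gradient means that
\[
g_i(h_i^2-f)=h_i(g_i^2-f)=0\qquad(i\in[J]).
\]
Thus $g$ and $h$ have the same support, on which $g_i^2=h_i^2=f$. If the support contained two indices $i\neq j$, then the curve with $g_i^2=h_i^2=f+t$ and $g_j^2=h_j^2=f-t$ would increase the value by $2t^2$, which is again excluded. Hence $f=1$ and the limit has risk $1-4\mu$. This proves the claim.

A permutation of $[J]$, applied simultaneously to $g$, $h$ and both indices of the $A_{ij}$, is an isometry that preserves $\Loss_0$ and the law of $\wall_0$. It permutes the types. So for $\beta=0$ each type has probability $1/J$.

\textbf{Step 4: Perturbation.} Let $\Omega_\beta$ be the open set of initializations for which the flow of $\Loss_\beta$ reaches, at a finite time, a point with $\Loss_\beta<1-3.5\mu$ and type different from $J$. By Step 3, $\Omega_0$ has probability $1-1/J$. Solutions depend continuously on $\beta$ on finite time intervals. Thus each point of $\Omega_0$ lies in $\Omega_\beta$ for all sufficiently small $\beta$. By Fatou's lemma we can fix $\beta\in(0,0.1]$ such that $\Omega_\beta$ has probability at least $1-2/J$.

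For $\wall_0\in\Omega_\beta$, the limit is a critical point of some type $l<J$. We vary the columns of all $A_{ij}$ by $K_{r-1}$ and $q$ by $K_n$, keeping $g$ and $h$ fixed. By \eqref{eq:leibniz} and \eqref{eq:ls}, the vanishing of this derivative reads
\[
\sum_{i,j}\omega_{ij}\langle QB^{ij},KPB^{ij}\rangle_F=0 .
\]
By \eqref{eq:BG}, each summand is a nonnegative multiple of $G(q)$, and the multiple for $(l,l)$ is positive. So $G(q)=0$, and $\psi(q)\le10n/\kappa$ by Proposition~\ref{prop:G}. With $S$ from Proposition~\ref{prop:sing}, equations \eqref{eq:ls} and \eqref{eq:c} yield
\begin{align*}
\Big(\frac{100}\kappa\Big)^{n/4}\|A_{ll}\|_F\,\|q\|\,\|g\|\,\|h\|
&\ge\|g\|\,\|h\|\,\|ST_qA_{ll}\|_F=\sqrt{\omega_{ll}}\,\|SB^{ll}\|_F\\
&\ge c_\beta(1-\beta)\sqrt{\frac n2}\ge\frac{1-\beta}{1+\beta}\cdot\frac1{2J\sqrt\kappa}\ge\frac1{10J\sqrt\kappa}.
\end{align*}
Since $\|A_{ll}\|_F\le\|\wI1_\infty\|$, this proves (2).
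\end{proof}

The proof gives no explicit value of $\beta$, so Theorem~\ref{th:small} lacks the quantitative stability of Theorem~\ref{th:main}. In both theorems the first stride grows with $n$, and for fixed large $\kappa$ and fixed $J$ the lower bounds are exponential in the square root of the number of parameters. We do not know whether randomly initialized gradient flow on well-conditioned data can reach exponentially large filters with constant probability when all strides are bounded, and in particular when they are all equal to one.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:unstable}}

We use the usual invariant cone argument. Fix $y\in Z$ and decompose $\R^k=E_+\oplus E_0$ orthogonally, where $E_+\ne\{0\}$ is spanned by the eigenvectors of $\Phi'(y)$ whose eigenvalues have modulus greater than one. Write the smallest of these moduli as $1+4\rho$. Choose an open ball $O_y$ around $y$ on which $\|\Phi'-\Phi'(y)\|_{\rm op}\le\rho$.

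Let $\xi=\xi_++\xi_0$ be the difference of two points of $O_y$, and let $\xi'$ be the difference of their images. If $\|\xi_+\|\ge\|\xi_0\|$, then $\|\xi'-\Phi'(y)\xi\|\le2\rho\|\xi_+\|$, and so
\[
\|\xi'_+\|\ge(1+2\rho)\|\xi_+\|\ge\|\xi'_0\| .
\]
This estimate can be iterated as long as both orbits stay in $O_y$. Since $O_y$ is bounded, two distinct points whose orbits stay in $O_y$ forever must satisfy $\|\xi_+\|<\|\xi_0\|$. The set $M_y$ of all points with such orbits is therefore a Lipschitz graph over a subset of $E_0$, and hence a null set.

Countably many of the balls $O_y$ cover $Z$. An orbit that converges to a point of $Z$ eventually stays in one of them, so it meets the corresponding $M_y$. Outside a null set, $\Phi$ is a local diffeomorphism, and thus preimages of null sets are null. The union of the iterated preimages of these countably many sets $M_y$ is therefore a null set. \qed

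\end{document}
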